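# Representative Social Choice Beyond Cycles: An Exact Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In representative social choice, a mechanism sees a sample of individual-issue pairs and selects a preference profile from a restricted candidate space. Qiu (2024) showed that a cycle of length at least three in a privilege graph makes Pareto efficiency, independence and convergence incompatible, and asked whether the converse holds for every candidate space. We show that it does not, and we replace cyclicity by a condition that is necessary and sufficient for all candidate spaces. The independence axiom has two natural readings, and we treat both. Cyclicity is the exact condition only up to three outcomes under the stronger reading, and only up to five under the weaker one. Beyond these thresholds, spaces with identical privilege graphs can differ on whether a mechanism exists, and deciding existence is coNP-complete.

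## 1 Introduction

Arrow's theorem concerns a society that may adopt any ranking of its options (Arrow, 1963). A legislature or a trained language model has less freedom, since only some combinations of rankings can be implemented. It also learns about the population from a sample. The representative framework of Qiu (2024) captures both features.

The main theorem of that framework uses the *privilege graph*, which records the swaps of two outcomes that the candidate space always permits. If this graph has a simple cycle of length at least three, no mechanism satisfies three Arrow-like axioms. In the other direction, the theorem supplies only one well-behaved candidate space for each graph without such a cycle. Whether all spaces without such cycles admit a mechanism was left open.

In this paper, we determine exactly which candidate spaces admit a mechanism. The privilege graph misses some obstructions because the Pareto axiom also applies to swaps that are permitted only sometimes. Such swaps can bring several disjoint binary decisions into conflict. We call the resulting obstruction a *trap*, and show that cycles and traps account for every impossibility.

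## 2 Related Work

Our results concern one framework, but they draw on older ideas in preference and judgment aggregation.

**Representative Social Choice.** The model, the axioms and the privilege graph are due to Qiu (2024), whose Theorem 4 is the result we improve. We know of no later progress on its converse. Its impossibility half is our Proposition 5.4. We include a proof because the original uses a transitivity lemma that is false (Example 5.1).

**Paretian Cycles and Judgment Aggregation.** Our simplest traps alternate unanimous comparisons with separately decided pairs. This device comes from the liberal paradox of Sen (1970). Describing consistent voting rules through forbidden combinations is standard in judgment aggregation (Nehring and Puppe, 2007; Dietrich and List, 2007; Dokow and Holzman, 2010), including when inputs and outputs obey different constraints (Endriss, 2018). For explicitly listed domains, the existence of a non-dictatorial aggregator is decidable in polynomial time (Kirousis et al., 2021). Those results concern rules that decide every coordinate separately. Here independence binds only some pairs, and the Pareto requirement depends on the profile selected.

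**Restricted Classes in AI Alignment.** Ge et al. (2024) show that loss-based learning of linear rewards can violate Pareto optimality. Hollender and Kraiczy (2026) extend this to richer reward classes, and Halpern et al. (2026) survey the area. These failures concern particular families of rules, whereas ours apply to all mechanisms.

## 3 Problem Settings

We follow the model of Qiu (2024).

**Issues and Population.** The issue set $\mathcal I$ is finite or countable and carries a distribution $\mathcal D_{\mathcal I}$ with full support. Each issue has outcomes $[N]$, and $\mathrm{LO}(N)$ is the set of linear orders on them, written from best to worst. A population matters only through its marginals, so we identify it with an arbitrary map $\mathcal M:\mathcal I\to\Delta[\mathrm{LO}(N)]$.

On a given issue $i$, let $p_{uv}$ be the probability of $u\succ v$ under $\mathcal M(i)$. The *unanimity order* is the strict partial order $U_i(\mathcal M)=\{(u,v):p_{uv}=1\}$.

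**Mechanisms.** A sample $\mathcal S$ consists of $n$ independent pairs $(o,i)$, with $i\sim\mathcal D_{\mathcal I}$ and $o\sim\mathcal M(i)$. A mechanism $f$ maps samples into a nonempty *candidate space* $\mathcal C\subseteq\mathrm{LO}(N)^{\mathcal I}$. A sequence is *negligible* if it is at most $e^{-\alpha n}$ for some $\alpha>0$ and all large $n$.

**Swaps and Privileges.** Let $C\odot_i(uv)$ be the profile obtained by exchanging $u$ and $v$ in $C(i)$. The two outcomes need not be adjacent. Given relations $U=(U_i)$, a candidate $C$ is *$U$-improvable at $i$* if some $(u,v)\in U_i$ satisfies
$$v\succ_{C(i)}u\qquad\text{and}\qquad C\odot_i(uv)\in\mathcal C.$$

The *privilege graph* $G_i$ has an edge $u\to v$ if $C\odot_i(uv)\in\mathcal C$ for every $C\in\mathcal C$ with $v\succ_{C(i)}u$. A pair $\{u,v\}$ of issue $i$ is *free* if both edges are present, that is, if its swap preserves $\mathcal C$. The space is *cyclic* if some $G_i$ has a simple directed cycle of length at least three.

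**Axioms.** For a free pair $\{u,v\}$, let $\pi_n(\mathcal M)$ be the probability that $f(\mathcal S)$ ranks $u$ above $v$.

> **Axiom: Probabilistic Pareto Efficiency (PPE).** For every $\mathcal M$ and $i$, the probability that $f(\mathcal S)$ is $U(\mathcal M)$-improvable at $i$ is negligible.

> **Axiom: Strong Probabilistic Independence of Irrelevant Alternatives (S-PIIA).** If two populations have the same $p_{uv}$ on a free pair, the outputs on their samples disagree on that pair with negligible probability.

> **Axiom: Strong Probabilistic Convergence (S-PC).** If $p_{uv}\ne\frac12$ on a free pair, then $\pi_n(\mathcal M)$ or $1-\pi_n(\mathcal M)$ is negligible.

A mechanism satisfying all three axioms is *admissible*. A candidate space is *feasible* if it has an admissible mechanism.

**Remark 3.1 (Two Readings of S-PIIA).** The original axiom leaves the joint law of the two samples unspecified. Write $\pi_n,\pi_n'$ for the two output probabilities.

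- Under the *independent reading*, the samples are independent, so $\pi_n(1-\pi_n')+\pi_n'(1-\pi_n)$ must be negligible.
- Under the *coupled reading*, any joint law may be used, so $|\pi_n-\pi_n'|$ must be negligible.

The first requirement implies the second. To state results for both, we set
$$\kappa=2\ \text{ under the independent reading},\qquad \kappa=3\ \text{ under the coupled reading}.$$

**Remark 3.2 (Infinite Candidate Spaces).** Qiu states PPE for one improvable candidate at a time, and applies it to all of them at once in the Field Expansion Lemma. We have stated the form that is applied. For finite $\mathcal C$, the two forms agree by a union bound.

For infinite $\mathcal C$, the one-at-a-time form yields no impossibility at all. By compactness, there are distinct candidates $C_1,C_2,\dots$ that converge on every issue. The mechanism $f(\mathcal S)=C_{|\mathcal S|}$ then satisfies that form of PPE, as well as S-PIIA and S-PC.

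## 4 Summary of Key Results

**Exact Impossibility (Section 6.1).** Theorem 1 characterizes feasibility for every candidate space under both readings, and constructs a mechanism whenever one exists.

**Limits of the Privilege Graph (Sections 6.2, 6.3).** A non-cyclic space with fewer than $\kappa$ free pairs per issue is always feasible. Every other family of non-cyclic transitive graphs arises from both a feasible and an infeasible space (Theorem 2). This answers the open question negatively, with a sharp threshold.

**Hardness (Section 6.4).** Feasibility is decidable in polynomial time for $N<2\kappa$, and is coNP-complete for every fixed $N\ge2\kappa$ (Theorem 3).

Section 5 develops the tools. All proofs are in the appendices.

## 5 Free Pairs and Their Limit Rules

### 5.1 Structure of the Privilege Graph

Qiu (2024) asserts that privilege graphs are transitive, and deduces that all pairs on a cycle are free. The assertion fails, but the conclusion can be recovered.

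**Example 5.1 (Privilege Is Not Transitive).** Take one issue and $\mathcal C=\{uvw,\ uwv,\ vwu\}$. Only $vwu$ has $v\succ u$, and swapping these two gives $uwv$, so $u\to v$. Only $uwv$ has $w\succ v$, and swapping these gives $uvw$, so $v\to w$. Swapping $u$ and $w$ in $vwu$ gives $vuw\notin\mathcal C$, so $u\not\to w$.

We call the strongly connected components of a digraph its *blocks*.

**Lemma 5.2 (Blocks).** *Two outcomes form a free pair if and only if they lie in the same block of $G_i$. Hence $\mathcal C$ is cyclic if and only if some block has at least three elements. Otherwise, the free pairs of each issue are disjoint.*

### 5.2 Rigidity of Limit Rules

Exponential convergence leaves very few ways to decide a free pair.

**Lemma 5.3 (Rigidity).** *Let $f$ be admissible and $\{u,v\}$ free. For each $p\neq\frac12$ there is an order $g(p)$ of $\{u,v\}$ from which $f$ deviates with negligible probability whenever $p_{uv}=p$. Moreover:*

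1. *$g(1)$ is $u\succ v$, and $g(0)$ is $v\succ u$.*
2. *$g$ is constant on $(0,\frac12)$ and on $(\frac12,1)$.*
3. *Under the independent reading, these two constants coincide.*

Apart from ties and unanimity, $f$ therefore follows the *majority*, follows the *minority*, or applies a fixed *default*. The independent reading allows only defaults.

**Proposition 5.4 (Qiu, 2024).** *A cyclic space is infeasible under both readings.*

## 6 Exact Representative Impossibility

### 6.1 Traps and the Characterization

Let $\mathcal C$ be non-cyclic. Let $F$ be its set of free pairs, and $F_J$ the set of those on issues in $J$. Write each $e\in F$ as $\{a_e,a_e'\}$ with $a_e<a_e'$ as integers, and put $p_e=p_{a_ea_e'}$. A pair is *upright* in an order if $a_e\succ a_e'$.

**Definition 6.1 (Trap).** A *trap* consists of a finite set $J\subseteq\mathcal I$ and strict partial orders $U=(U_i)_{i\in J}$ on $[N]$ such that:

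- **(T1)** no $U_i$ contains $(a_e',a_e)$ for a free pair $e$ of issue $i$;
- **(T2)** every candidate in which all pairs of $F_J$ are upright is $U$-improvable at some $i\in J$.

In a trap, unanimity opposes none of the upright decisions individually, yet together they force a Pareto violation.

**Definition 6.2 (Realizability).** For $R\subseteq F$, put
$$W_e^R=\begin{cases}(\frac12,1]&e\notin R,\\[2pt] (0,\frac12)\cup\{1\}&e\in R.\end{cases}$$
A trap is *$R$-realizable* if some population has $U_i\subseteq U_i(\mathcal M)$ for all $i\in J$ and $p_e\in W_e^R$ for all $e\in F_J$.

When $\mathcal I$ is finite, we may always take $J=\mathcal I$. Adding issues with empty orders preserves both being a trap and being $R$-realizable.

**Theorem 1 (Exact Representative Impossibility).** *Let $(\mathcal I,\mathcal D_{\mathcal I},\mathcal C)$ be arbitrary.*

1. *Under the independent reading, $\mathcal C$ is feasible if and only if it is non-cyclic and has no trap.*
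2. *Under the coupled reading, $\mathcal C$ is feasible if and only if it is non-cyclic and, for some $R\subseteq F$, has no $R$-realizable trap. For non-cyclic $\mathcal C$, a set $R$ has this property exactly when some admissible mechanism follows the minority on $R$ and on no other pair.*

The criterion refers to neither samples nor $\mathcal D_{\mathcal I}$. One might expect that $R=\varnothing$ always suffices in part 2, but it does not.

**Proposition 6.3 (Minority Rule Can Be Unavoidable).** *There is a finite space with $N=8$ that is feasible under the coupled reading, and on which every admissible mechanism follows the minority on some free pair.*

### 6.2 Swap Graphs and Rings

We next give one tool for excluding traps and one for building them. The *swap graph* $H_i$ joins $u$ and $v$ if $C\odot_i(uv)\in\mathcal C$ for at least one $C\in\mathcal C$.

**Lemma 6.4 (Swap Graph Criterion).** *If $\mathcal C$ is non-cyclic and every simple cycle of every $H_i$ has fewer than $\kappa$ free pairs among its edges, then $\mathcal C$ is feasible.*

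Take disjoint pairs $A_j=\{a_j,a_j'\}$ with $a_j<a_j'$, for $j=1,\dots,\kappa$, and read indices modulo $\kappa$. Their *ring* is the strict partial order
$$\{(a_j',a_{j+1}):1\le j\le\kappa\}.$$
An order in which all $A_j$ are upright must violate a ring relation, since it would otherwise contain a cycle.

The *pattern* of two pairs $A,B$ in an order is the sequence in which their elements appear. The patterns $AABB$ and $BBAA$ are *separated*, while $ABAB$ and $BABA$ are *crossing*.

**Definition 6.5 (Thin Set).** A set $\mathcal T\subseteq\mathrm{LO}(N)$ is *thin* for $A_1,\dots,A_\kappa$ under the following condition.

- For $\kappa=3$: any two of the pairs are separated in every member.
- For $\kappa=2$: the pairs cross in no member, and no two members have opposite separated patterns while agreeing on the positions of all other outcomes.

**Lemma 6.6 (Ring Lemma).**

1. *Let $\mathcal T$ be thin. In any order with all $A_j$ upright, some violated ring relation can be swapped so that the result lies outside $\mathcal T$.*
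2. *Suppose a non-cyclic space has a trap in which one order is a ring on $\kappa$ free pairs, and every other order is empty or belongs to an issue without free pairs. Then the space is infeasible.*

**Lemma 6.7 (Duality).** *For one issue and $\varnothing\ne\mathcal A\subsetneq\mathrm{LO}(N)$, let $\mathcal A^*$ consist of the orders whose reversal is not in $\mathcal A$. Then $\mathcal A$ and $\mathcal A^*$ have the same privilege graph.*

**Example 6.8 (Impossibility Without Cycles).** Take one issue with six outcomes, split into pairs $A_1,A_2,A_3$. Let $\mathcal A$ consist of the 8 orders that list $A_1$, then $A_2$, then $A_3$. Its blocks are the three pairs, and Lemma 6.4 makes it feasible under both readings.

The space $\mathcal A^*$ has 712 orders and the same privilege graph. Its complement is thin, so Lemma 6.6 makes it infeasible under the coupled reading, and hence under both. With two pairs, the same construction gives 20 orders on four outcomes that are infeasible under the independent reading.

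### 6.3 What the Privilege Graph Determines

The example extends to every non-cyclic transitive graph with enough free pairs. We ignore loops when taking transitive closures.

**Theorem 2 (Privilege Graph Trichotomy).** *Fix $\mathcal I$, $N$ and either reading.*

1. *If some $G_i$ has a block of size at least three, then $\mathcal C$ is infeasible.*
2. *If all blocks have size at most two, and every $G_i$ has fewer than $\kappa$ blocks of size two, then $\mathcal C$ is feasible.*
3. *Let $(\phi(i))_{i\in\mathcal I}$ be any digraphs on $[N]$ whose blocks have size at most two, and suppose some $\phi(i)$ has at least $\kappa$ blocks of size two. Then there are a feasible space and an infeasible space whose privilege graph at every $i$ is exactly the transitive closure of $\phi(i)$.*

**Corollary 6.9 (Resolution of the Open Question).** *Every non-cyclic space with $N$ outcomes is feasible if and only if $N<2\kappa$. The range is $N\le3$ under the independent reading and $N\le5$ under the coupled reading.*

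This follows from parts 2 and 3, because $\kappa$ disjoint pairs fit in $[N]$ exactly when $N\ge2\kappa$.

### 6.4 Hardness of Deciding Feasibility

Cyclicity is easy to test. Unless $\mathrm P=\mathrm{NP}$, no exact criterion shares this property.

**Theorem 3 (Complexity Threshold).** *Fix $N$ and either reading. Given a finite issue set and an explicit list of candidates, deciding feasibility is in $\mathrm P$ if $N<2\kappa$, and is coNP-complete if $N\ge2\kappa$.*

## 7 Conclusion

We have characterized the candidate spaces on which Pareto efficiency, independence and convergence are compatible. The privilege graph settles the matter for all spaces only when there are few outcomes.

**Implications for AI Alignment.** Removing privilege cycles from a class of policies does not suffice to escape impossibility. A class that omits only a few rankings can lose all its long cycles and remain infeasible. A class can also be feasible only at the price of systematically overruling a majority.

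**Limitations and Future Directions.** Theorem 1 uses the exponential rates in the axioms, and slower rates would allow more limit rules. Part 3 of Theorem 2 realizes a prescribed graph exactly only when it is transitive. We have not determined whether some non-transitive graph in that range forces an answer by itself, although Theorem 1 decides each individual space. Our hardness proof uses many issues, and we leave the single-issue complexity open.

## Appendix A. Standard Facts

**Inversions.** Assign a level to each outcome, with ties allowed. An *inversion* of an order is a pair whose lower-level outcome is ranked above its higher-level outcome. Swapping an inverted pair strictly lowers the number of inversions. Indeed, the pair itself is repaired, each outcome positioned between the two contributes no more than before, and every other outcome contributes the same.

**Linear extensions.** Every acyclic relation on a finite set extends to a linear order. In particular, a strict partial order that omits $(v,u)$ has a linear extension with $u\succ v$.

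**Concentration (Hoeffding, 1963).** The mean of $m$ independent $\{0,1\}$-valued variables deviates from its expectation by at least $t$ with probability at most $2e^{-2mt^2}$.

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 5.2

Let $c_1\to\dots\to c_k\to c_1$ be a simple cycle of $G_i$, and let $C\in\mathcal C$. Write the rank of $c_j$ in $C(i)$, with 1 the best, at site $j$ of a circle. If the number at site $j$ exceeds the number at site $j+1$, the edge $c_j\to c_{j+1}$ lets us exchange them while staying in $\mathcal C$.

We claim that these moves reach every arrangement of the $k$ numbers. This is the known irreducibility of the multi-type exclusion process on a ring (see Ferrari and Martin, 2007). We give a short proof.

First work up to rotation, by induction on $k$. The case $k\le2$ is trivial. For $k\ge3$, the largest number can always advance, so it can enter any gap between the others without changing their cyclic order. Any move among the other $k-1$ numbers can be carried out after taking the largest out of the relevant gap. By induction, we can give the others any cyclic order, and then place the largest in any gap.

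Advancing the largest number $k-1$ times rotates the whole arrangement by one site. This proves the claim.

Thus every edge on a simple cycle is a free pair. Every edge inside a block lies on such a cycle. The transpositions along a connected graph generate the symmetric group on its vertices, so all pairs in a block are free. The converse is immediate. ∎

### B.2 Proof of Lemma 5.3

S-PC gives a limit order for each population with $p_{uv}\ne\frac12$. By S-PIIA, this order depends only on $p_{uv}$. If $p_{uv}=1$, every candidate with $v\succ u$ is improvable, and symmetrically for $p_{uv}=0$. So PPE gives part 1.

Fix an order $o$ with $u\succ v$ and an order $o'$ with $v\succ u$. Let $\mathcal M_p$ give them masses $p$ and $1-p$ on the issue in question, with all other marginals fixed. For $p,q\in(0,1)$ and any event $E_n$ on samples of size $n$, comparing likelihoods gives
$$\Pr_{\mathcal M_q}[E_n]\le\max\Big\{\frac qp,\frac{1-q}{1-p}\Big\}^{n}\Pr_{\mathcal M_p}[E_n].$$
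This is the usual change-of-measure bound from hypothesis testing. It shows that events of negligible probability under $\mathcal M_p$ keep negligible probability under $\mathcal M_q$ for all $q$ near $p$.

For $p\ne\frac12$, apply this to the event that $f$ deviates from $g(p)$. Then $g$ is locally constant on each of the two intervals, which gives part 2.

Under the independent reading, apply S-PIIA to two samples from $\mathcal M_{1/2}$. Then $\min\{\pi_n,1-\pi_n\}\le2\pi_n(1-\pi_n)$ is negligible. Let $E_n$ be the event that $f$ outputs the less likely order of the pair. Its probability stays negligible under some $\mathcal M_q$ and $\mathcal M_{q'}$ with $0<q<\frac12<q'<1$. For large $n$, the other order must then equal both $g(q)$ and $g(q')$. This gives part 3. ∎

### B.3 Proof of Proposition 5.4

We use the classical field expansion argument, as Qiu does. Suppose $f$ is admissible. By Lemma 5.2, there are three outcomes all of whose pairs are free. In the populations below, all other outcomes are ranked last.

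Call an ordered pair $(u,v)$ of these outcomes *strong* if the limit order at $p_{uv}=\frac13$ is $u\succ v$. Suppose $(u,v)$ is strong, and let $w$ be the third outcome.

- Put mass $\frac13$ on $uvw$ and $\frac23$ on $vwu$. The limit has $u\succ v\succ w$, so $(u,w)$ is strong.
- Put mass $\frac13$ on $wuv$ and $\frac23$ on $vwu$. The limit has $w\succ u\succ v$, so $(w,v)$ is strong.

Repeating these steps shows that all six ordered pairs are strong, or none is. Now put equal mass on $uvw$, $vwu$ and $wuv$, so that $p_{vu}=p_{wv}=p_{uw}=\frac13$. In either case, the output contains a preference cycle with probability tending to one. This is impossible. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 1

By Proposition 5.4, we may assume that $\mathcal C$ is non-cyclic.

Let $\gamma$ be the product of the swaps of finitely many free pairs. It acts by relabeling on candidates, populations and relations, and it preserves $\mathcal C$. Hence
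$$C\text{ is }U\text{-improvable at }i\iff\gamma C\text{ is }\gamma U\text{-improvable at }i.\tag{1}$$
Since free pairs are disjoint, $\gamma$ is an involution. It replaces $p_e$ by $1-p_e$ on the swapped pairs and leaves the other $p_e$ unchanged.

**Necessity.** Let $f$ be admissible, and let $R$ be the set of pairs on which it follows the minority.

Under the coupled reading, suppose a trap $(J,U)$ is $R$-realized by a population $\mathcal M$.

Under the independent reading, suppose $(J,U)$ is any trap. For $i\in J$, let $\mathcal M(i)$ be supported on all linear extensions of $U_i$, with positive rational weights that have an odd common denominator. By (T1), $p_e\notin\{0,\frac12\}$ for all $e\in F_J$.

In both cases, let $\gamma$ swap those $e\in F_J$ on which $f$ has the default $a_e'\succ a_e$. Draw $\mathcal S$ from $\gamma\mathcal M$. Lemma 5.3 determines the limit on each $e\in F_J$.

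- If $e$ is swapped, its share under $\gamma\mathcal M$ is neither $1$ nor $\frac12$. The limit is $a_e'\succ a_e$.
- If $e$ has the default $a_e\succ a_e'$, its share is neither $0$ nor $\frac12$. The limit is upright.
- Otherwise, $f$ follows the majority or the minority on $e$, so the reading is the coupled one. The share lies in $W_e^R$, and the limit is upright.

Since $F_J$ is finite, all its pairs are upright in $\gamma f(\mathcal S)$ with probability tending to one. By (T2) and (1), $f(\mathcal S)$ is then $\gamma U$-improvable at some $i\in J$. But $\gamma U_i\subseteq U_i(\gamma\mathcal M)$ and $J$ is finite, so this contradicts PPE.

**Sufficiency.** Under the independent reading, assume there is no trap and put $W_e=(0,1]$. Under the coupled reading, assume there is no $R$-realizable trap and put $W_e=W_e^R$. In both cases $0\notin W_e$, and
$$p\ne\tfrac12\ \text{ and }\ p\notin W_e\quad\Longrightarrow\quad1-p\in W_e.\tag{2}$$
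Define $f$ as follows.

1. Let $J$ be the set of sampled issues. For each issue sampled an even number of times, discard its last observation. Let $\hat{\mathcal M}$ be the resulting empirical population, extended arbitrarily outside $J$. Its shares satisfy $\hat p_e\ne\frac12$ on $F_J$.
2. Let $\gamma$ swap those $e\in F_J$ with $\hat p_e\notin W_e$. Put $U_i=U_i(\gamma\hat{\mathcal M})$ for $i\in J$.
3. Choose a candidate $C$ that has all pairs of $F_J$ upright and is not $U$-improvable at any $i\in J$. Output $\gamma C$.

To see that step 3 is possible, note that by (2) each share of $\gamma\hat{\mathcal M}$ on $F_J$ lies in $W_e$. In particular, $U$ satisfies (T1). If no such $C$ existed, $(J,U)$ would be a trap. Under the coupled reading, it would also be $R$-realized by $\gamma\hat{\mathcal M}$. Both are excluded.

We now check the axioms at an issue $i$. The event $i\notin J$ has probability $(1-\mathcal D_{\mathcal I}(i))^n$, which is negligible. When $i\in J$, a free pair $e$ of $i$ is upright in the output exactly when $\hat p_e\in W_e$.

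- **PPE.** If $i\in J$, then $U_i(\mathcal M)\subseteq U_i(\hat{\mathcal M})$ almost surely. By (1), the output is not $U(\hat{\mathcal M})$-improvable at $i$.
- **S-PC.** If $p_e\in\{0,1\}$, then $\hat p_e=p_e$ almost surely when $i\in J$. If $p_e\notin\{0,\frac12,1\}$, membership in $W_e$ is constant near $p_e$. Apply Hoeffding's inequality first to the number of observations of $i$, and then to $\hat p_e$. In all these cases, up to negligible probability, $e$ is upright exactly when $p_e\in W_e$.
- **S-PIIA, independent reading.** For $W_e=(0,1]$, the preceding argument also covers $p_e=\frac12$. Both outputs therefore agree with the same limit, up to negligible probability.
- **S-PIIA, coupled reading.** The probability that $i\in J$ and $\hat p_e\in W_e$ depends on the population only through $p_e$. It differs from $\pi_n$ by at most $\Pr[i\notin J]$.

Under the coupled reading, this mechanism follows the minority exactly on $R$. Together with the necessity argument, this proves the last sentence of the theorem. ∎

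### C.2 Proof of Lemma 6.4

Suppose $\mathcal C$ is infeasible. By Theorem 1 it has a trap $(J,U)$, which we may take to be $\varnothing$-realizable if $\kappa=3$. For $i\in J$, form a digraph $D_i$ with two kinds of arcs: the *free arcs* $(a_e,a_e')$ of issue $i$, and those arcs of $U_i$ whose endpoints are joined in $H_i$.

Suppose every $D_i$ is acyclic, and extend each to a linear order $L_i$. Choose $C\in\mathcal C$ minimizing the total number of inversions relative to $(L_i)_{i\in J}$. Reversing a free pair that is not upright, or making a $U$-improvement, would lower this number within $\mathcal C$. So $C$ contradicts (T2).

Hence some $D_i$ has a simple directed cycle. It uses a free arc, because $U_i$ is acyclic. If it used only one, transitivity of $U_i$ would contradict (T1). So it uses at least two. As free pairs are disjoint, it has length at least four and is a simple cycle of $H_i$. For $\kappa=2$, this contradicts the hypothesis.

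For $\kappa=3$, the cycle must use exactly two free arcs, from pairs $e$ and $e'$. No linear extension of $U_i$ has both pairs upright, so $p_e+p_{e'}\le1$ in the realizing population. But both shares exceed $\frac12$, a contradiction. ∎

### C.3 Proof of Lemma 6.6

**Part 1.** Let $o$ have all $A_j$ upright. *Move $j$* swaps $a_j'$ and $a_{j+1}$, and is available when $a_{j+1}\succ a_j'$. With $A=A_j$ and $B=A_{j+1}$, it acts as follows.

| Pattern in $o$ | Pattern after move $j$ |
|---|---|
| $AABB$ | move unavailable |
| $BBAA$ | $ABAB$ |
| $ABAB,\ ABBA,\ BAAB,\ BABA$ | $AABB$ |

Let $\kappa=2$. If the pairs are separated in $o$, one move makes them cross, and its result lies outside $\mathcal T$. Otherwise both moves are available. They give opposite separated patterns and fix all other outcomes, so one of the results lies outside $\mathcal T$.

Let $\kappa=3$. Some move is available, say move 1. Suppose its result lies in $\mathcal T$. By the table, $A_1$ and $A_2$ are not separated in $o$. Call their positions $t_1,t_2,t_3,t_4$, from best to worst. After the move, $A_1$ occupies $t_1,t_2$ and $A_2$ occupies $t_3,t_4$. The pair $A_3$ has not moved and is now separated from both, which leaves three cases.

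- $A_3$ lies above $t_1$. Then move 2 applied to $o$ makes $A_2$ and $A_3$ cross.
- $A_3$ lies below $t_4$. Then move 3 applied to $o$ makes $A_3$ and $A_1$ cross.
- $A_3$ lies between $t_2$ and $t_3$. Then move 2 is available in $o$, and it leaves $a_3'$ between $a_1$ and $a_1'$.

In each case the result lies outside $\mathcal T$.

**Part 2.** For $\kappa=2$, this follows directly from Theorem 1. For $\kappa=3$, we show that the trap is $R$-realizable for every $R$.

On the issue carrying the ring, use three factions of equal mass. Faction $j$ respects the ring, reverses $A_j$, reverses $A_{j+1}$ exactly when $A_{j+1}\in R$, and keeps $A_{j+2}$ upright. These six requirements orient the edges of a hexagon, not all in the same direction. They are therefore acyclic and extend to an order of the six outcomes. Rank the remaining outcomes below these, in numerical order.

The share of $A_j$ is then $\frac13$ if $A_j\in R$, and $\frac23$ otherwise. Any other free pair of this issue has share 1. On each other issue of the trap, use the unanimous order $1\succ\dots\succ N$ if $U_i$ is empty, and any linear extension of $U_i$ otherwise. All shares lie in $W_e^R$, so Theorem 1 applies. ∎

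### C.4 Proof of Lemma 6.7

Let $\rho$ reverse an order and then swap $u$ and $v$. It is a bijection on the orders with $v\succ u$. For such an order $o$,
$$o\in\mathcal A^*\iff\rho(o)\odot(uv)\notin\mathcal A,\qquad o\odot(uv)\notin\mathcal A^*\iff\rho(o)\in\mathcal A.$$
Thus $o$ witnesses $u\not\to v$ for $\mathcal A^*$ exactly when $\rho(o)$ witnesses it for $\mathcal A$. ∎

### C.5 The Realization Lemma

**Lemma C.1.** *Let $N\ge4$, and let $G$ be a transitive digraph on $[N]$ whose blocks have size at most two. There is a nonempty $\mathcal A\subseteq\mathrm{LO}(N)$ such that:*

1. *its privilege graph is $G$;*
2. *no simple cycle of its swap graph contains two free pairs;*
3. *it is thin for any $\kappa$ of its free pairs.*

*Proof.* The blocks form a poset $Q$, in which edges of $G$ point downward.

**Case 1: the number of incomparable pairs in $Q$ is not one.** We first find a nonempty set $\mathcal L$ of linear extensions of $Q$ with two properties: every incomparable pair appears in both orders, and no two members differ by exchanging two blocks.

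Suppose $Q$ is not a union of two chains. Then every linear extension has at least two consecutive incomparable pairs, since otherwise it splits into two chains. Let $\mathcal L$ consist of the extensions that have the same permutation parity as a fixed one. The second property is immediate. Given incomparable $X,Y$, take an extension with $X$ above $Y$. If its parity is wrong, exchange a consecutive incomparable pair other than $\{X,Y\}$. This proves the first property.

Suppose instead that $Q$ is a disjoint union of two chains $K_1,K_2$. Let $L_t$ extend $Q$ by resolving every incomparable pair in favor of $K_t$. This tournament has no directed triangle. For instance, if $X>X'$ lie in $K_t$ and $Y\notin K_t$ beats $X$, then $Y>X>X'$. The case of two vertices in the other chain is dual. So $L_t$ is a linear order.

Put $\mathcal L=\{L_1,L_2\}$, which has the first property. If $L_1$ and $L_2$ differed by exchanging $X$ and $Y$, any block between them would form a three-element antichain with them, which is impossible. So $X,Y$ would be consecutive, and would be the only incomparable pair. This is excluded in Case 1.

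Let $\mathcal A$ consist of all orders that list the blocks according to a member of $\mathcal L$, with either order inside each pair. Suppose a swap of outcomes from different blocks keeps every block consecutive. A partner of a swapped outcome must be adjacent to both swapped positions. Hence the swap either exchanges two singleton blocks, or turns $v\,u'\,u$ into $u\,u'\,v$ or back, where $\{u,u'\}$ and $\{v\}$ are blocks. In both cases it exchanges two blocks, so the result is outside $\mathcal A$.

The swap graph therefore consists of the two-element blocks alone, which gives property 2. Between different blocks, $u\to v$ holds exactly when $u\succ v$ in every member, which gives property 1. Pairs are always separated, and no two members differ by exchanging two pairs, which gives property 3.

**Case 2: $Q$ has exactly one incomparable pair $X,Y$.** Then $Z=X\cup Y$ and the other blocks form a chain of *levels*. We choose a *window* of consecutive levels containing $Z$, and specify the allowed orders on the window. All other levels stay in their places. We always allow swaps inside two-element blocks, so all edges involving an outcome outside the window are correct.

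*(a) $X=A$ and $Y=B$ are both pairs.* The window is $Z$. Allow the pattern $ABBA$ if $\kappa=2$, and the patterns $AABB$ and $BBAA$ if $\kappa=3$.

*(b) One is a singleton $\{u\}$ and the other is a pair $B$.* The window is $Z$. Allow $uBB$ and $BBu$.

In (a) and (b), take an outcome from each of $X,Y$ and either relative order of the two. Some allowed order ranks them that way and becomes disallowed when they are swapped. So there are no edges between $X$ and $Y$.

*(c) $Z=\{u,v\}$, and a neighboring level is a pair $B$.* The window is $B\cup Z$. Reversing all orders reverses all edges, so we may assume $B$ is the higher level. Put $t=2$. Allow all orders with fewer than $t$ inversions, together with $uBBv$ and $BvuB$.

*(d) $Z=\{u,v\}$, and no neighboring level is a pair.* Since $N\ge4$, there are at least three levels. Take three consecutive levels including $Z$. At most one of them is a two-element block. Put $t=1$, and allow all orders without inversions. Also allow the following two orders, up to swaps inside that block:

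- one with $u\succ v$ and a single inversion, between the top two levels;
- one with $v\succ u$ and a single inversion, between the bottom two levels.

In (c) and (d), every order with fewer than $t$ inversions is allowed, and none with more than $t$ is. Swapping an inverted pair lowers the count, so all downward edges are present. If $x$ has a higher level than $y$, some allowed order with $t$ inversions has $x\succ y$. Swapping them raises the count, so $y\not\to x$. Finally, the allowed orders with $t$ inversions show both orders of $u,v$, and each becomes disallowed when $u,v$ are swapped. This proves property 1.

In (a), the swap graph consists of the free pairs alone. In (b)–(d), its other edges lie inside the window, which contains at most one free pair. This proves property 2.

Any two free pairs are separated in a fixed order, except for $A,B$ in (a), whose patterns were chosen to satisfy Definition 6.5. This proves property 3. ∎

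### C.6 Proof of Theorem 2

Part 1 follows from Lemma 5.2 and Proposition 5.4. Part 2 follows from Lemmas 5.2 and 6.4.

For part 3, we have $N\ge4$. Apply Lemma C.1 to the transitive closure of each $\phi(i)$, which has the same blocks as $\phi(i)$, to obtain $\mathcal A_i$. The product $\prod_i\mathcal A_i$ has the required privilege graphs, and it is feasible by Lemma 6.4.

Choose an issue $i_0$ with at least $\kappa$ free pairs, and replace its factor by $\mathcal A_{i_0}^*$. By Lemma 6.7, the privilege graphs are unchanged. The complement of the new factor is the reversal of $\mathcal A_{i_0}$, and reversal preserves thinness. By part 1 of Lemma 6.6, a ring on $\kappa$ free pairs is a trap with $J=\{i_0\}$. By part 2, the new space is infeasible. ∎

### C.7 Proof of Theorem 3

Free pairs can be computed from the list in polynomial time. By Lemma 5.2, the space is cyclic exactly when two of them overlap on an issue. Corollary 6.9 then settles the case $N<2\kappa$.

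**Membership in coNP.** We need short certificates of infeasibility for non-cyclic spaces. Under the independent reading, a trap is such a certificate.

Under the coupled reading, the certificate lists an $R$-realizable trap for each $R\subseteq F$. Swapping free pairs in one candidate produces $2^{|F|}$ distinct candidates, so there are at most $|\mathcal C|$ sets $R$. Realizability is checked issue by issue, and for fixed $N$ each check is a lookup in a fixed finite table.

**Hardness.** Let $o_0$ be the order $1\succ2\succ\dots\succ N$. A *bit issue* is an issue on which candidates use only $o_0$, written 0, or $o_0\odot(12)$, written 1.

Take a 3-CNF formula with $m$ clauses, none tautological. By adding a clause on fresh variables, we may assume that no variable occurs in every clause. Use one main issue, one bit issue per variable, and one bit issue per clause. We need the following notation.

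- $y^j$ is the assignment that falsifies clause $j$ and is 0 on all variables outside that clause.
- $y^j\oplus x$ is $y^j$ with variable $x$ flipped.
- $\mathbf e_j\in\{0,1\}^m$ is the $j$th unit vector.
- $O$ is the set of $2^\kappa$ orders obtained from $o_0$ by swaps inside the pairs $A_k=\{2k-1,2k\}$, for $k\le\kappa$.

Define
$$\mathcal C=\bigcup_{j=1}^m\Big(O\times\{(y^j,\mathbf e_j)\}\ \cup\bigcup_{x\text{ in clause }j}\mathrm{LO}(N)\times\{(y^j\oplus x,\mathbf e_j)\}\Big).$$
This list has at most $m(2^\kappa+3\cdot N!)$ members.

The swaps that keep $C_j=(o_0,y^j,\mathbf e_j)$ in $\mathcal C$ are exactly the swaps of the $A_k$ and the flips of variables in clause $j$. The $A_k$ are free, and no variable occurs in all clauses. So the free pairs are exactly $A_1,\dots,A_\kappa$, and $\mathcal C$ is non-cyclic.

Suppose an assignment $z$ satisfies the formula. Put the ring on the main issue. On variable $x$, put $\{(1,2)\}$ if $z_x=0$ and $\{(2,1)\}$ if $z_x=1$. Put empty orders on the clause issues. Condition (T1) holds. Now consider a candidate with all $A_k$ upright.

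- If its assignment is $y^j\oplus x$ and its clause vector is $\mathbf e_j$, it violates a ring relation, and the corresponding swap stays in $\mathcal C$.
- Otherwise it is some $C_j$. Since $z$ satisfies clause $j$, it differs from $y^j$ on a variable of that clause. Flipping this variable is an improvement.

So we have a trap, and $\mathcal C$ is infeasible by part 2 of Lemma 6.6.

Suppose the formula is unsatisfiable, and let $(U_i)_{i\in\mathcal I}$ satisfy (T1). Set $z_x=1$ exactly when $(2,1)\in U_x$. Then $z$ falsifies some clause $j$, so it agrees with $y^j$ on that clause. No flip of these variables improves $C_j$. By (T1), no swap of an $A_k$ does either. Hence there is no trap, and $\mathcal C$ is feasible by Theorem 1.

Thus $\mathcal C$ is feasible exactly when the formula is unsatisfiable. ∎

### C.8 Proof of Proposition 6.3

Split the eight outcomes into pairs $A_1,A_2,A_3$ and $B=\{b,b'\}$, with $b<b'$. Let $(y_k,z_k)$, for $k=1,\dots,5$, be the relations
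$$(a_1',a_2),\quad(a_2',a_3),\quad(a_3',a_1),\quad(a_1,b),\quad(b',a_1').$$
Choose an order $o_k$ in which all four pairs are upright and consecutive, and in which $z_k\succ y_k$. Let $O_k$ and $O_k'$ be the sets of orders obtained from $o_k$ and from $o_k\odot(y_kz_k)$, respectively, by swaps inside the pairs. These two sets are disjoint.

Use a main issue, one bit issue called the *switch*, and five further bit issues. Define
$$\mathcal C=\bigcup_{k=1}^5\Big((O_k\cup O_k')\times\{0\}\ \cup\ (\mathrm{LO}(8)\setminus O_k)\times\{1\}\Big)\times\{\mathbf e_k\}.$$
The only swaps that keep $(o_k,0,\mathbf e_k)$ in $\mathcal C$ are the swaps inside the four pairs and the swap $(y_kz_k)$. It follows that the free pairs are exactly $A_1,A_2,A_3,B$, so $\mathcal C$ is non-cyclic. It also follows that every trap contains all five relations.

**No trap is $\{A_1\}$-realizable.** Consider a population unanimous on the five relations. Any individual with $b\succ b'$ has $a_1\succ a_1'$, and no individual has all three $A_j$ upright. Therefore
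$$p_{A_1}\ge p_B,\qquad p_{A_1}+p_{A_2}+p_{A_3}\le2.$$
If $p_B,p_{A_2},p_{A_3}>\frac12$, then $\frac12<p_{A_1}<1$, which lies outside $(0,\frac12)\cup\{1\}$. By Theorem 1, $\mathcal C$ is feasible.

**Some trap is $\varnothing$-realizable.** Give equal mass to the three rotations of
$$a_1\ b\ b'\ a_1'\ a_2\ a_2'\ a_3\ a_3'$$
that begin at $b'$, at $a_2'$ and at $a_3'$. Each rotation respects the five relations, and every free pair has share $\frac23$. Let the population unanimously hold the order written 1 on every bit issue.

The unanimity orders of this population satisfy (T1). Every candidate with all four pairs upright is improvable:

- $(o_k,0,\mathbf e_k)$ is improved by the swap $(y_kz_k)$.
- A member of $O_k'\times\{0\}\times\{\mathbf e_k\}$ is improved by flipping the switch.
- A candidate with switch 1 is improved by part 1 of Lemma 6.6, since $O_k$ is thin for $A_1,A_2,A_3$.

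These orders thus form a $\varnothing$-realizable trap. By the last sentence of Theorem 1, every admissible mechanism follows the minority on some free pair. ∎
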